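# A Short Proof of the Error Bound for Continuous Weak Features Learning, with Applications to Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak features learning (WFL) concerns prediction from inputs in which some coordinates are missing, noisy, or only coarsely observed. For continuous weak features, the main theorem of Sugiyama and Uchida (2025b) bounds the error of the label prediction model in terms of the mean squared errors of the feature estimation models. This paper proves that theorem in two short steps. The first compares the risks under exact and estimated features, using only $\log t\le t-1$. The second compares the learned model directly with the best model in the class, using one concentration bound. The argument needs no additional assumption and gives a smaller bound, in which the complexity term for exact features and the term of order $n^{-1/4}$ both disappear. It also covers mixed discrete and continuous features and arbitrary missingness patterns.

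## 1. Introduction

Learning systems must often work with features whose exact values are unavailable. Such inputs are called weak features (WFs), and the remaining inputs are called ordinary features (OFs). A standard remedy is to estimate the WFs from the OFs with *feature estimation models* $\boldsymbol g$, and then to train a *label prediction model* $f$ on the completed inputs. Weak features learning (WFL) studies how the errors of $\boldsymbol g$ pass to $f$ (Sugiyama & Uchida, 2025a;b).

For continuous WFs, the central result is Theorem 4.3 of Sugiyama and Uchida (2025b), a paper we call SU. It underlies their discussion of sequential learning and is the bound examined in their experiments. Its proof, the only one we know of, passes through three lemmas, an auxiliary learner trained on the exact features, and uniform convergence under two distributions. This raises two questions: (1) How much of this machinery is needed? (2) Which terms of the bound come only from the proof?

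The contributions of this paper are as follows:

1. We replace the three lemmas by a one-line pointwise inequality, whose expectation produces the mean squared errors directly (Section 4.1).

2. We prove SU's Theorem 4.3, in a stronger form, without the auxiliary learner and without uniform convergence under the true distribution (Section 4.2). The entire proof consists of Appendices A.1 and A.2.

3. We apply the same two steps to the learning of $\boldsymbol g$ over a fixed class (Section 4.3), and to mixed WFs and missing data (Appendix B).

## 2. Related work

### 2.1. Review of Standard Tools

For a class $\mathcal H$ of real functions and i.i.d. variables $Z_1,\dots,Z_n$, the Rademacher complexity is
$$\mathfrak R_n(\mathcal H):=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\varepsilon_ih(Z_i)\ \ge 0,$$
where the $\varepsilon_i$ are independent uniform signs. We use three textbook facts.

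- **Bounded differences** (McDiarmid, 1989). Let $\Phi$ be a function of $n$ independent variables that changes by at most $c$ when one variable is replaced. Then $\Phi\le\mathbb E\Phi+c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.
- **Symmetrization** (Shalev-Shwartz & Ben-David, 2014, Lemma 26.2). For a uniformly bounded class $\mathcal H$, we have $\mathbb E\sup_{h\in\mathcal H}\{\mathbb Eh(Z_1)-\frac1n\sum_ih(Z_i)\}\le2\mathfrak R_n(\mathcal H)$.
- **Contraction** (ibid., Lemma 26.9). If $l$ is $L_l$-Lipschitz in its first argument, the class $\{(\boldsymbol x,y)\mapsto l(f(\boldsymbol x),y):f\in\mathcal F\}$ has complexity at most $L_l\mathfrak R_n(\mathcal F)$.

SU's proof also relies on all three, the first two through the uniform law of large numbers. We use no result of SU.

### 2.2. Error Analysis for WFL

Sugiyama and Uchida (2025a) analyzed discrete WFs, measuring the errors of $\boldsymbol g$ by the 0-1 loss. SU developed the continuous theory as follows. Their Lemma 4.1 bounds the difference of two risks in terms of a Hellinger distance, by two applications of the Cauchy–Schwarz inequality. Their Lemma 4.2 passes to the Kullback–Leibler (KL) divergence and then to mean squared errors. Both risks still occur on the right-hand side, so their Lemma C.1 eliminates one of them.

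SU then introduce the empirical risk minimizer for the exact features and split the excess risk into four terms. These are controlled by the lemmas, two two-sided uniform deviation bounds, and a union bound.

### 2.3. Change of Measure Inequalities

Comparing expectations through a divergence is a classical technique, for instance in PAC-Bayesian analysis (Catoni, 2007). The closest precedent for our first step is Lemmas 6 and 7 of Ohnishi and Honorio (2021), which they derive from the variational representation of divergences (Nguyen et al., 2010). Eq. (A.10) below is a relaxation of those lemmas for a particular test function, and we prove it from scratch. Foster et al. (2021) give a related multiplicative Pinsker-type inequality.

Our second step is the usual comparison of an empirical risk minimizer with a fixed competitor (cf. Shalev-Shwartz & Ben-David, 2014, Theorem 26.5). We claim neither technique as new. Our contribution is to show that these two steps suffice for SU's theorem and improve it.

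## 3. Formulation

### 3.1. Risks in Continuous WFL

We keep SU's notation. An input $\boldsymbol X=(\boldsymbol X^{\rm w},\boldsymbol X^{\rm o})$ consists of the exact values $\boldsymbol X^{\rm w}\in\mathbb R^{F^{\rm w}}$ of the WFs and the OFs $\boldsymbol X^{\rm o}$. The label is $Y\in\mathcal Y\subseteq\mathbb R$. The class $\mathcal F$ consists of measurable $\mathcal Y$-valued predictors, and the measurable loss $l$ takes values in $[0,U_l]$, where $0<U_l<\infty$.

Fix a measurable $\boldsymbol g=(g_1,\dots,g_{F^{\rm w}})$ and $\sigma^2>0$. Let $q_{\boldsymbol g}(\cdot|\boldsymbol x^{\rm o})$ be the density of $\mathcal N(\boldsymbol g(\boldsymbol x^{\rm o}),\sigma^2I)$, and let $p_*(\cdot|\boldsymbol x^{\rm o},y)$ be the true conditional density of $\boldsymbol X^{\rm w}$. The laws of the exact data and of the completed data are
$$P:=p_*(\boldsymbol x^{\rm o},y)\,p_*(\boldsymbol x^{\rm w}|\boldsymbol x^{\rm o},y),\qquad Q:=p_*(\boldsymbol x^{\rm o},y)\,q_{\boldsymbol g}(\boldsymbol x^{\rm w}|\boldsymbol x^{\rm o}).$$
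The corresponding risks are
$$R_l(f):=\mathbb E_P[l(f(\boldsymbol X),Y)],\qquad R_{l,\boldsymbol g}(f):=\mathbb E_Q[l(f(\boldsymbol X),Y)].\tag{3.1}$$
We write $\mathfrak R_n^*(\mathcal F)$ and $\mathfrak R_n^{\boldsymbol g}(\mathcal F)$ for the Rademacher complexities under $P$ and $Q$, respectively.

The quality of $\boldsymbol g$ enters SU's bound through
$$K_{\boldsymbol g}:=C_\sigma+\frac1{2\sigma^2}\sum_{j=1}^{F^{\rm w}}R_{{\rm MSE},j}(g_j),\tag{3.2}$$
where
$$R_{{\rm MSE},j}(g_j):=\mathbb E_P[(g_j(\boldsymbol X^{\rm o})-X_j^{\rm w})^2],\qquad C_\sigma:=\mathbb E_P[\log p_*(\boldsymbol X^{\rm w}|\boldsymbol X^{\rm o},Y)]+\tfrac{F^{\rm w}}2\log(2\pi\sigma^2).$$
As in SU, the sum (3.2) is taken to be defined, minimizers to exist, and suprema to be measurable. If $K_{\boldsymbol g}=+\infty$, all bounds are vacuous.

Eq. (3.1) is SU's definition of $R_{l,\boldsymbol g}$ and the one used in their proofs. Their Eq. (3.5) also equates it with the noiseless plug-in risk $\mathbb E[l(f(\boldsymbol g(\boldsymbol X^{\rm o}),\boldsymbol X^{\rm o}),Y)]$. The two differ for Gaussian $q_{\boldsymbol g}$, and Appendix C shows that the theorem is false for the plug-in risk.

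### 3.2. Learning Algorithm

The learner receives a weak dataset $\overline S$ of $n$ i.i.d. samples, which includes the pairs $(\boldsymbol X_i^{\rm o},Y_i)$. Independent draws $\widetilde{\boldsymbol X}_i^{\rm w}\sim q_{\boldsymbol g}(\cdot|\boldsymbol X_i^{\rm o})$ complete these pairs to an i.i.d. sample from $Q$. The *sampled* empirical risk is
$$\widehat R_{l,\boldsymbol g}(f):=\frac1n\sum_{i=1}^nl\big(f(\widetilde{\boldsymbol X}_i^{\rm w},\boldsymbol X_i^{\rm o}),Y_i\big).\tag{3.3}$$
The *averaged* empirical risk integrates out the draws; it is the conditional expectation of (3.3) given $\overline S$. Our theorem holds for either choice of $\widehat R_{l,\boldsymbol g}$. Define
$$f_{\boldsymbol g,\overline S}\in\arg\min_{f\in\mathcal F}\widehat R_{l,\boldsymbol g}(f),\qquad f_{\mathcal F}\in\arg\min_{f\in\mathcal F}R_l(f).$$

## 4. Theoretical analysis

### 4.1. An Elementary Analytical Tool

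We first bound the cost of giving estimated features to a fixed predictor. The proof appears in Appendix A.1.

**Lemma 4.1.** *We have $K_{\boldsymbol g}\ge0$, and every measurable $f$ satisfies*
$$R_{l,\boldsymbol g}(f)\le\Big(\sqrt{R_l(f)}+\sqrt{U_lK_{\boldsymbol g}}\Big)^2.\tag{4.4}$$

The risk $R_{l,\boldsymbol g}(f)$ does not occur on the right-hand side, so no elimination step is needed. The main theorem uses the lemma for just one predictor, $f_{\mathcal F}$.

### 4.2. Error Bound for the Label Prediction Model $f$

The next theorem is the main result. Its proof appears in Appendix A.2.

**Theorem 4.2.** *Let $l$ be bounded by $U_l$ and $L_l$-Lipschitz in its first argument. For every measurable $\boldsymbol g$, every $\sigma^2>0$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_{l,\boldsymbol g}(f_{\boldsymbol g,\overline S})-R_l(f_{\mathcal F})\le2\Big(L_l\mathfrak R_n^{\boldsymbol g}(\mathcal F)+U_l\sqrt{\tfrac{\log(1/\delta)}{2n}}\Big)+\Big\{2\sqrt{R_l(f_{\mathcal F})}+\sqrt{U_lK_{\boldsymbol g}}\Big\}\sqrt{U_lK_{\boldsymbol g}}.\tag{4.5}$$
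*In particular, the bound of SU's Theorem 4.3 holds on the same event:*
$$\begin{aligned}R_{l,\boldsymbol g}(f_{\boldsymbol g,\overline S})-R_l(f_{\mathcal F})\le{}&4\Big(L_l\mathfrak R_n^*(\mathcal F)+L_l\mathfrak R_n^{\boldsymbol g}(\mathcal F)+U_l\sqrt{\tfrac{\log(4/\delta)}{2n}}\Big)\\&+\Big\{2\Big(R_l(f_{\mathcal F})+4L_l\mathfrak R_n^*(\mathcal F)+2U_l\sqrt{\tfrac{\log(4/\delta)}{2n}}\Big)^{\frac12}+\sqrt{2U_lK_{\boldsymbol g}}\Big\}\sqrt{2U_lK_{\boldsymbol g}}.\end{aligned}\tag{4.6}$$

Comparing the two bounds answers the second question of the introduction in two ways.

First, $\mathfrak R_n^*(\mathcal F)$ is unnecessary. It enters SU's proof only through the learner trained on exact features, which the algorithm never computes.

Second, the sampling error and the feature estimation error simply add. Suppose that $R_l(f_{\mathcal F})=0$ and that both complexities are $O(n^{-1/2})$. For fixed $\boldsymbol g$ and $\delta$, the bound (4.6) is then $2U_lK_{\boldsymbol g}+O(n^{-1/4})$, whereas (4.5) is $U_lK_{\boldsymbol g}+O(n^{-1/2})$. The slower term comes from placing the auxiliary learner's sampling error under a square root. The joint order in $K_{\boldsymbol g}$ and $n$ is the same for both bounds, since $2\sqrt{K_{\boldsymbol g}}\,n^{-1/4}\le K_{\boldsymbol g}+n^{-1/2}$.

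### 4.3. Error Bound for the Feature Estimation Models $\boldsymbol g$

The roles of $f$ and $\boldsymbol g$ can be exchanged. Fix a measurable $f$ and a class $\mathcal G$ of feature estimation models, both independent of $\overline S$. Let $\widehat{\boldsymbol g}$ minimize the averaged empirical risk $\widehat R_{l,\boldsymbol g}(f)$ over $\boldsymbol g\in\mathcal G$. Put $K_{\mathcal G}:=\inf_{\boldsymbol g\in\mathcal G}K_{\boldsymbol g}$ and
$$\mathcal H:=\Big\{(\boldsymbol x^{\rm o},y)\mapsto\int l(f(\boldsymbol w,\boldsymbol x^{\rm o}),y)\,q_{\boldsymbol g}(\boldsymbol w|\boldsymbol x^{\rm o})\,{\rm d}\boldsymbol w\ :\ \boldsymbol g\in\mathcal G\Big\}.$$
The following fixed-class counterpart of SU's Theorem 4.5 is proved in Appendix A.3.

**Proposition 4.3.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_{l,\widehat{\boldsymbol g}}(f)-R_l(f)\le2\Big(\mathfrak R_n(\mathcal H)+U_l\sqrt{\tfrac{\log(1/\delta)}{2n}}\Big)+\Big\{2\sqrt{R_l(f)}+\sqrt{U_lK_{\mathcal G}}\Big\}\sqrt{U_lK_{\mathcal G}}.\tag{4.7}$$

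## 5. Conclusion

The main error bound of continuous WFL follows from one change of measure at the best predictor and one concentration bound for the completed data. The first step needs only $\log t\le t-1$, and the second never refers to the exact features. Keeping the two steps separate shortens the proof and improves the bound.

## Impact Statement

This work is theoretical. It may help practitioners identify which imputation procedures the guarantee covers.

## A. Proofs for Main Body

### A.1. Proof of Lemma 4.1

Let $\rho:=q_{\boldsymbol g}(\boldsymbol X^{\rm w}|\boldsymbol X^{\rm o})/p_*(\boldsymbol X^{\rm w}|\boldsymbol X^{\rm o},Y)$, which is positive and finite $P$-almost surely. Then
$$\mathbb E_P[\log\rho]=-K_{\boldsymbol g},\qquad\mathbb E_P[\rho\varphi]\le\mathbb E_Q[\varphi]\quad\text{for all measurable }\varphi\ge0.\tag{A.8}$$
The equality follows by writing out the Gaussian density. The inequality follows by cancelling $p_*$ on the set where it is positive. Since $\log\rho\le\rho-1$, the choice $\varphi=1$ gives $K_{\boldsymbol g}\ge0$.

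Now fix $s\in(0,1)$, and put $h:=l(f(\boldsymbol X),Y)/U_l\in[0,1]$ and $\varphi:=1-sh\ge1-s$. By $\log t\le t-1$,
$$\log\rho=\log(\rho\varphi)+\log\frac1\varphi\ \le\ (\rho\varphi-1)+\Big(\frac1\varphi-1\Big)\ \le\ \rho\varphi-1+\frac{sh}{1-s}.\tag{A.9}$$
Taking $\mathbb E_P$ and using (A.8) gives $-K_{\boldsymbol g}\le-s\,\mathbb E_Q[h]+\frac s{1-s}\mathbb E_P[h]$, that is,
$$R_{l,\boldsymbol g}(f)\le\frac{R_l(f)}{1-s}+\frac{U_lK_{\boldsymbol g}}s.\tag{A.10}$$
With $a:=\sqrt{R_l(f)}$ and $b:=\sqrt{U_lK_{\boldsymbol g}}$, the choice $s=b/(a+b)$ makes the right-hand side equal to $(a+b)^2$. If $a=0$ or $b=0$, let $s\to1$ or $s\to0$, respectively. ∎

### A.2. Proof of Theorem 4.2

Write $\Delta(f):=R_{l,\boldsymbol g}(f)-\widehat R_{l,\boldsymbol g}(f)$. Since $\widehat R_{l,\boldsymbol g}(f_{\boldsymbol g,\overline S})\le\widehat R_{l,\boldsymbol g}(f_{\mathcal F})$,
$$R_{l,\boldsymbol g}(f_{\boldsymbol g,\overline S})-R_{l,\boldsymbol g}(f_{\mathcal F})\le\Phi:=\Big(\sup_{f\in\mathcal F}\Delta(f)\Big)-\Delta(f_{\mathcal F}).$$

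The predictor $f_{\mathcal F}$ does not depend on the sample, so $\mathbb E\Delta(f_{\mathcal F})=0$. For the sampled risk, symmetrization and contraction therefore give $\mathbb E\Phi\le2L_l\mathfrak R_n^{\boldsymbol g}(\mathcal F)$. The same bound holds for the averaged risk, because $\sup_f\mathbb E[\,\cdot\,|\overline S]\le\mathbb E[\sup_f\,\cdot\,|\overline S]$.

Replacing one sample changes each $\Delta(f)$ by at most $U_l/n$, and hence $\Phi$ by at most $2U_l/n$. By the bounded differences inequality, with probability at least $1-\delta$,
$$R_{l,\boldsymbol g}(f_{\boldsymbol g,\overline S})\le R_{l,\boldsymbol g}(f_{\mathcal F})+2L_l\mathfrak R_n^{\boldsymbol g}(\mathcal F)+2U_l\sqrt{\tfrac{\log(1/\delta)}{2n}}.\tag{A.11}$$
Bounding $R_{l,\boldsymbol g}(f_{\mathcal F})$ by Lemma 4.1 and expanding the square gives (4.5). Each of the two summands on the right of (4.5) is at most the corresponding summand of (4.6), so (4.6) follows. ∎

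### A.3. Proof of Proposition 4.3

Fix $\boldsymbol g_0\in\mathcal G$. Apply the argument for (A.11) to the $[0,U_l]$-valued class $\mathcal H$, with competitor $\boldsymbol g_0$ and without contraction. With probability at least $1-\delta$,
$$R_{l,\widehat{\boldsymbol g}}(f)\le R_{l,\boldsymbol g_0}(f)+2\mathfrak R_n(\mathcal H)+2U_l\sqrt{\tfrac{\log(1/\delta)}{2n}}.$$
By Lemma 4.1, the event that (4.7) holds with $K_{\boldsymbol g_0}$ in place of $K_{\mathcal G}$ thus has probability at least $1-\delta$. Along a sequence of competitors with $K_{\boldsymbol g_0}\downarrow K_{\mathcal G}$, these events decrease to the event (4.7). ∎

## B. Integrated WFL and Impute-then-Regress

Appendix A.2 does not use the form of $Q$ except through Lemma 4.1. To treat other settings, it is therefore enough to adapt that lemma.

**Mixed discrete and continuous WFs.** Let $q(\cdot|\boldsymbol x^{\rm o})$ be any probabilistic feature estimation model, and let $q$ and $p_*$ be densities with respect to a common measure $\mu$. Put $\rho:=q/p_*$ and
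$$H:=\mathbb E_{p_*(\boldsymbol x^{\rm o},y)}\int(\sqrt{p_*}-\sqrt q)^2\,{\rm d}\mu=2-2\,\mathbb E_P\sqrt\rho.$$
Since $2\sqrt\rho\le\rho\varphi+1/\varphi$, the upper bounds in (A.9) also bound $2\sqrt\rho-2$, whose expectation is $-H$. Hence Lemma 4.1 and Theorem 4.2 hold with $q$ in place of $q_{\boldsymbol g}$ and $H$ in place of $K_{\boldsymbol g}$. This gives SU's Theorem A.3.

**All features may be missing.** Let $\boldsymbol M$ be the missingness pattern, generated by any mechanism. It splits $\boldsymbol X$ into $\boldsymbol X_{\rm mis}$ and $\boldsymbol X_{\rm obs}$. Let $P$ be the law of $(\boldsymbol X,Y,\boldsymbol M)$. Obtain $Q$ by redrawing $\boldsymbol X_{\rm mis}$ from the Gaussian density $q_{\boldsymbol g}$ with mean $\boldsymbol g_{\rm mis}(\boldsymbol X_{\rm obs},\boldsymbol M)$ and covariance $\sigma^2I$. Put
$$\rho:=\frac{q_{\boldsymbol g}(\boldsymbol X_{\rm mis}|\boldsymbol X_{\rm obs},\boldsymbol M)}{p_*(\boldsymbol X_{\rm mis}|\boldsymbol X_{\rm obs},Y,\boldsymbol M)},$$
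where both densities equal $1$ if nothing is missing. Then (A.8) holds with
$$K_{\boldsymbol g}=\mathbb E_P\Big[\log p_*(\boldsymbol X_{\rm mis}|\boldsymbol X_{\rm obs},Y,\boldsymbol M)+\tfrac{|{\rm mis}(\boldsymbol M)|}2\log(2\pi\sigma^2)\Big]+\frac{\mathbb E_P\|\boldsymbol X_{\rm mis}-\boldsymbol g_{\rm mis}\|^2}{2\sigma^2},$$
so Lemma 4.1 and Theorem 4.2 hold as well. This gives SU's Theorem B.5. The first expectation is their constant $C'_\sigma$, with the logarithm omitted from its printed definition restored.

## C. Why the Definitions in Section 3 Are Needed

SU's text suggests two other readings of the theorem. One replaces the Gaussian draw by the plug-in value $\boldsymbol g(\boldsymbol X^{\rm o})$. The other, used in their remarks on finite-precision features, inserts a probability mass function for $p_*$ in $C_\sigma$. We show that (4.6) can fail under either reading and under their combination. This appendix is not used in the proofs above.

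Take one WF, $\boldsymbol X^{\rm o}=0$, $Y=0$, $\mathcal Y=[0,1]$, $l(a,y)=|a-y|$ and $\sigma^2=1/(2\pi)$. Let $u(w):=e^{-8\pi w^2}$, so that $u(0)=1$ and the mean of $u$ under $\mathcal N(0,\sigma^2)$ is $1/3$. Let $v(w):=\min\{1,10|w|\}$.

| Reading | Law of $X^{\rm w}$ | $g$ | $\mathcal F$ | $K_{\boldsymbol g}$ | Left side of (4.6) |
|---|---|---|---|---|---|
| Plug-in risk | $\mathcal N(0,\sigma^2)$ | $0$ | $\{u\}$ | $0$ | $1-\frac13$ |
| Plug-in for training only | $\mathcal N(0,\sigma^2)$ | $0$ | $\{u,1-u\}$ | $0$ | $\frac23-\frac13$ |
| Mass function | point mass at $0$ | $0$ | $\{1-u\}$ | $0$ | $\frac23-0$ |
| Mass function and plug-in risk | point mass at $0$ | $\frac1{10}$ | $\{v\}$ | $\frac\pi{100}$ | $1-0$ |

In the second row the learner selects $1-u$, whose plug-in empirical risk is $0$, and both complexities are at most $1/(2\sqrt n)$. In the other rows the complexities vanish. As $n\to\infty$, the right side of (4.6) tends to $0$ in the first three rows and to $\pi/50$ in the last. In every row, the inequality therefore fails with probability one for large $n$.

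## D. Limitation

As in SU's Theorem 4.3, the model $\boldsymbol g$ in Theorem 4.2 is fixed; by conditioning, it may also be learned from independent data. Proposition 4.3 likewise assumes a class independent of the sample, so it does not cover the sample-dependent class in SU's Theorem 4.5. We make no claim about SU's consistency statements (Theorems 4.4 and 4.6), whose proofs use the finite-precision reading examined in Appendix C.
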